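\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{High excursions of a Gaussian field and its set of maximum variance: a criterion for the Talagrand case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We ask when the high excursion probability of a continuous Gaussian field on a compact set is asymptotically equal to that of its restriction to the set of maximum variance. For a one-point set the answer is Talagrand's theorem. We give a necessary and sufficient condition for a set of any shape, assuming a linear bound on expected local oscillations near it. This bound holds if the canonical metric is doubling, and it need not be assumed if the set is finite. The condition says that on almost all small cells of nearly maximal variance the field is close to convex combinations of its values on the maximum set. For locally homogeneous fields in $\mathbb{R}^{d}$ with an additive local correlation structure and all indices less than two, it becomes the asymptotic equality of two volumes. Examples show that neither the convex combinations nor the oscillation bound can be omitted in general.

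\medskip

\textbf{Keywords:} Gaussian field; large excursion; set of maximum variance; Talagrand case; metric entropy; double sum method.

\section{Introduction.}

A Gaussian field reaches a high level near the set $\cM$ where its variance is largest. Sometimes the rest of the parameter set can be discarded without changing the asymptotics of the excursion probability. Piterbarg \cite{P} calls this the \emph{Talagrand case}. He treats it when $\cM$ is a smooth submanifold, the correlation is locally homogeneous, and at each point of $\cM$ the variance decreases in transversal directions faster than the correlation. The name refers to \cite{Tal}, where a necessary and sufficient condition is found for $\cM=\{\tau\}$; see also \cite{DMW}. With unit maximal variance, that condition is
\[
E\sup\{X(t)-X(\tau):\ EX(t)X(\tau)\geq1-h^{2}\}=o(h),\qquad h\to0 .
\]

For infinite $\cM$, the results known to us evaluate the probability under specified local expansions of the variance and the correlation. Segments are treated in \cite{DHJ}, submanifolds in \cite{P}, and faces of a cube in \cite{DHR}. Novikov \cite{Nov} shows that a product term in the variance can already change the set which carries the asymptotics. Entropy bounds \cite{AS,Sam} need no expansions, but they concern the order of the probability. We know of no analogue of Talagrand's criterion for infinite $\cM$.

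We prove such an analogue under Condition \ref{C1} below (Theorem \ref{T1}). It has two features that are absent for one point. The local requirement may fail on an exceptional set, provided that this set has fewer cells than $\cM$ by a factor tending to zero. Moreover, the field has to be compared with the \emph{convex hull} of its values on $\cM$, and to different accuracy in two directions: $o(h)$ for increments and $o(h^{2})$ for variances.

\subsection{General setting.}

Let $X(t)$, $t\in\cS$, be a zero mean a.s. continuous Gaussian field on a compact metric space, with variance $\sigma^{2}(t)$, $\max\sigma=1$, and correlation $r(s,t)$. Write $\langle Y,Y'\rangle=EYY'$ and $\|Y\|^{2}=EY^{2}$, and put
\[
f=\frac{1-\sigma^{2}}{2},\qquad\cM=\{f=0\},\qquad\cS_{h}=\{f\leq h^{2}\},\qquad\rho(s,t)=\|X(s)-X(t)\|.
\]
Let $P(A;u)=P(\sup_{A}X>u)$, and let $\Psi(u)=\varphi(u)/u$, where $\varphi$ is the standard normal density. The \emph{Talagrand case} means that
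\begin{equation}
P(\cS;u)=P(\cM;u)(1+o(1)),\qquad u\to\infty. \label{TC}
\end{equation}

Distances, balls and diameters refer to $\rho$. Let $N(A,h)$ be the largest number of points of $A$ with mutual distances greater than $h$. Call $A$ \emph{doubling} if there are $C,\nu$ such that $N(A\cap B,h)\leq C\lambda^{\nu}$ for all $h>0$, $\lambda\geq1$ and all balls $B$ of radius $\lambda h$. Put $w(A)=E\sup_{s,t\in A}(X(s)-X(t))$. For $x\in\cS_{h}$ define the \emph{cell}
\[
\Delta(x,h)=\{t\in\cS_{h}:\rho(t,x)\leq h\}.
\]

\begin{condition}
\label{C1} There is $D$ such that $w(\Delta(x,h))\leq Dh$ for all $h>0$ and $x\in\cS_{h}$.
\end{condition}

Since $w(\cS)<\infty$, only small $h$ matter here. By Dudley's bound, Condition \ref{C1} follows from the next one.

\begin{condition}
\label{C2} The set $\cS_{h_{0}}$ is doubling for some $h_{0}>0$.
\end{condition}

\begin{remark}
\label{R1} We have $\rho^{2}(s,t)=(\sigma(s)-\sigma(t))^{2}+2\sigma(s)\sigma(t)(1-r(s,t))$. Hence Condition \ref{C2} holds, whatever the variance, if $\sqrt{1-r}$ is a doubling metric near $\cM$. This is so if $\cS\subset\mathbb{R}^{d}$ and, near $\cM$, $1-r(s,t)\asymp\sum v_{i}(|s_{i}-t_{i}|)$ with increasing $v_{i}$ that vary regularly at zero with positive indices.
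\end{remark}

Let $\cK$ be the set of finite convex combinations $Y=\sum p_{i}X(s_{i})$ with $s_{i}\in\cM$. We call $x\in\cS_{h}$ \emph{$(\eps,h)$-regular} if there is a map $t\mapsto Y(t)$ from $\Delta(x,h)$ to $\cK$, with finitely many values, such that
\begin{equation}
E\sup_{t\in\Delta(x,h)}|X(t)-Y(t)|\leq\eps h,\qquad\inf_{t\in\Delta(x,h)}\bigl(\|Y(t)\|^{2}-\sigma^{2}(t)\bigr)\geq-\eps h^{2}. \label{reg}
\end{equation}
Let $B_{\eps}(h)$ be the set of points of $\cS_{h}$ that are not $(\eps,h)$-regular. We shall also use the \emph{defect} $\delta(t)\geq0$ of a single point, which depends only on the covariance:
\begin{equation}
\delta^{2}(t)=\inf_{Y\in\cK}\Bigl\{\|X(t)-Y\|^{2}+\bigl(\sigma^{2}(t)-\|Y\|^{2}\bigr)_{+}\Bigr\}. \label{defect}
\end{equation}
Clearly $\delta(t)\leq\rho(t,\cM)$. Under Condition \ref{C1} we show that (\ref{TC}) holds if and only if $N(B_{\eps}(h),h)=o(N(\cM,h))$ for each $\eps>0$. Under Condition \ref{C2} one may replace $B_{\eps}(h)$ by $\{t\in\cS_{h}:\delta(t)>\eps h\}$.

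\subsection{Examples.}

The claims made here are verified in Subsection \ref{verif}. In the first two examples $r(s,t)=\exp(-\sum|s_{i}-t_{i}|^{\alpha})$ with $0<\alpha<2$, and $\cM$ is the segment $\{y=0\}$. In this situation the pointwise condition of \cite{P} reads
\begin{equation}
u^{2}f(t+u^{-2/\alpha}s)\to\infty\quad\text{for all }t\in\cM\text{ and all }s\text{ transversal to }\cM. \label{pointwise}
\end{equation}

\textbf{Example 1. The pointwise condition is not necessary.} On $[-1,1]^{2}$ let $f(x,y)=|y|^{\beta}(|x|^{\gamma}+|y|^{\gamma})/8$, where $0<\beta<\alpha\leq\gamma$. At the origin the limit in (\ref{pointwise}) is zero. Nevertheless, (\ref{TC}) holds if and only if $\beta+\gamma<2\alpha$.

\textbf{Example 2. It is not sufficient.} For $|x|\leq1$, $y\in\mathbb{R}^{2}$, $|y|\leq1$, let
\[
f(x,y)=|y|^{\beta}\bigl(\bigl||y|-x^{2}\bigr|^{\beta}+x^{6}\bigr)/8,\qquad0<2\beta<\alpha.
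\]
Then (\ref{pointwise}) holds, but $P(\cS;u)/P(\cM;u)\to\infty$. Thus Proposition 4 of \cite{P} requires some uniformity of the limit.

\textbf{Example 3. The convex hull matters.} Let $\cM\subset[0,1]$ be the middle-thirds Cantor set. Put $\sigma_{1}=1$ on $\cM$, and $\sigma_{1}(t)=\cos\frac{b-a}{2}/\cos(t-\frac{a+b}{2})$ on each gap $(a,b)$. For $0<\theta\leq2$ and independent standard normal $\eta_{1},\eta_{2}$ let
\[
X(t)=\bigl(1-\theta(1-\sigma_{1}(t))\bigr)(\eta_{1}\cos t+\eta_{2}\sin t),\qquad t\in[0,1].
\]
The order of $f$ does not depend on $\theta$, yet (\ref{TC}) holds if and only if $\theta\geq1$.

\subsection{Tools.}

We use the bounds of Sudakov and Dudley, Anderson's inequality, and the following facts; see \cite{Lif} for the first two.

If $V$ is the supremum of a bounded zero mean Gaussian family with standard deviations at most $a$, then
\begin{equation}
\operatorname{var}V\leq a^{2},\qquad Ee^{\lambda V}\leq e^{\lambda EV+\lambda^{2}a^{2}/2}. \label{conc}
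\end{equation}
Shifting a symmetric set by a function of Cameron--Martin norm at most $A$ reduces its Gaussian measure by at most the factor $e^{-A^{2}/2}$. The Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures (Royen \cite{Roy}).

Given $x\in\cS_{h}$ with $h\leq1/2$, so that $\sigma^{2}(x)\geq1/2$, we regress every variable $Y$ in the linear span of the field on $X(x)$:
\[
Y=b(Y)X(x)+\xi(Y),\qquad b(Y)=\langle Y,X(x)\rangle/\sigma^{2}(x).
\]
We write $b(t),\xi(t)$ when $Y=X(t)$. The family $\xi$ is independent of $X(x)$, and $\xi(x)=0$. By Jensen's inequality, passing from $Y$ to $\xi(Y)$ increases neither norms nor expected suprema. Since
\[
1-b(t)=\frac{\rho^{2}(t,x)+2f(t)-2f(x)}{2\sigma^{2}(x)},
\]
we have
\begin{equation}
|1-b(t)|\leq3h^{2},\ \ t\in\Delta(x,h);\qquad1-b(s)\geq\tfrac{1}{2}\rho^{2}(s,x)-2h^{2},\ \ s\in\cM. \label{b}
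\end{equation}
Finally, for $Y=\sum p_{i}X(s_{i})\in\cK$,
\begin{equation}
\sum p_{i}\rho^{2}(s_{i},x)=\|Y-X(x)\|^{2}+1-\|Y\|^{2}. \label{bary}
\end{equation}
The letters $c,C$ denote positive constants that do not depend on $u,h,x$.

\section{Reduction to an informative set.}

This section determines the order of $P(\cM;u)$ and discards the points far from maximal variance. The estimates are of the kind used in \cite{AS,Sam,book}. We prove them in the form that we need.

\begin{lemma}
\label{L1} Under Condition \ref{C1}, $N(\Delta(x,h),\eta h)\leq e^{C/\eta^{2}}$ for $0<\eta\leq1$. There is $\nu$ such that $N(\cS_{h}\cap B,h)\leq C\lambda^{\nu}$ for every ball $B$ of radius $\lambda h$, $\lambda\geq1$. In particular, $\cM$ is doubling.
\end{lemma}

\pf The first assertion is Sudakov's bound. A subset of $\cS_{h}$ of diameter at most $h'$, where $h'\geq h$, lies in a cell $\Delta(x,h')$. So it is the union of a bounded number of subsets of diameter at most $h'/2$. Iterate this, starting from $h'=2\lambda h$. For the last assertion, note that $\cM\subset\cS_{h}$ for all $h$. \eop

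Consequently, if $A\subset\cS_{h}$ lies within distance $\lambda h$ of a set $A'$, then $N(A,h)\leq C(\lambda)N(A',h)$.

The next lemma is a standard regression estimate; compare \cite[Section 2.1]{DHR}.

\begin{lemma}
\label{L2} Let $Z$ be a zero mean continuous Gaussian field on a compact set. Suppose that $\|Z(t)\|^{2}\leq v^{2}$ with $v^{2}\in[1/2,1]$, that $\|Z(s)-Z(t)\|\leq a$, and that $E\sup_{s,t}(Z(s)-Z(t))\leq w$. Then
\[
P(\max Z>u)\leq4\Psi(u)\exp\bigl(-u^{2}(1-v^{2})/2+2uw+2u^{2}a^{2}\bigr).
\]
\end{lemma}

\pf Add an independent normal variable to $Z$ so that the maximal variance becomes $v^{2}$; this costs a factor $2$. Let it be attained at $t_{0}$. The regression coefficients on $Z(t_{0})$ lie in $[-1,1]$. Hence $\max Z\leq|Z(t_{0})|+V$, where $V$ is the maximum of the residual field. It is independent of $Z(t_{0})$, and $EV\leq w$. The inequality $\int_{z-y}^{\infty}\varphi\leq e^{zy}\Psi(z)$, $z>0$, gives
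\[
P(|Z(t_{0})|+V>u)\leq2\Psi(u/v)Ee^{uV/v^{2}}.
\]
It remains to apply (\ref{conc}) and $v^{-2}-1\geq1-v^{2}$. \eop

\begin{lemma}
\label{L3} Assume Condition \ref{C1}. Let $0<\kappa\leq1$, $p>0$, $h=\kappa/u$ and $B\subset\cS_{h}$. Suppose that an event $\mathcal{E}$ satisfies
\[
P\bigl(\mathcal{E}\cap\{\max_{\Delta(x,h)}X>u\}\bigr)\geq p\Psi(u)\quad\text{for all }x\in B.
\]
Then $P(\mathcal{E})\geq c(\kappa,p)N(B,h)\Psi(u)$.
\end{lemma}

\pf Let $x,y\in B$ and $\rho(x,y)\geq\lambda/u$ with $\lambda\geq4$. On $\Delta(x,h)\times\Delta(y,h)$ the field $(X(s)+X(t))/2$ has variance at most $1-\lambda^{2}/(16u^{2})$. By Lemma \ref{L2}, both cells contain an excursion with probability at most $C\Psi(u)e^{-\lambda^{2}/32}$.

Take a maximal subset $B'\subset B$ with mutual distances greater than $\lambda/u$. By Lemma \ref{L1}, $|B'|\geq c(\kappa/\lambda)^{\nu}N(B,h)$. By the same lemma at scale $1/u$, for each $x\in B'$ the joint probabilities with the other points of $B'$ sum to at most
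\[
C\Psi(u)\sum_{j\geq0}(2^{j}\lambda)^{\nu}e^{-4^{j}\lambda^{2}/32}.
\]
Choose $\lambda$ so that this is at most $p\Psi(u)/2$, and apply Bonferroni's inequality. \eop

\begin{proposition}
\label{P1} Assume Condition \ref{C1}. For large $u$,
\begin{equation}
P(\cM;u)\asymp N(\cM,1/u)\Psi(u),\qquad P(\cS;u)\geq cN(\cS_{1/u},1/u)\Psi(u). \label{order}
\end{equation}
Further, $P(\cS;u)=O(P(\cM;u))$ if and only if
\begin{equation}
N(\cS_{h},h)=O(N(\cM,h)),\qquad h\to0. \label{O}
\end{equation}
If (\ref{O}) holds, then $P(\cS\setminus\cS_{L/u};u)\leq Ce^{-L^{2}/4}P(\cM;u)$ for all $L\geq1$ and large $u$.
\end{proposition}

\pf For $x\in\cS_{1/u}$ we have $P(X(x)>u)\geq c\Psi(u)$. So Lemma \ref{L3} gives both lower bounds in (\ref{order}). Covering by cells and using Lemma \ref{L2} gives $P(A;u)\leq CN(A,1/u)\Psi(u)$ for $A\subset\cS_{1/u}$. This proves (\ref{order}) and the necessity of (\ref{O}).

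Assume (\ref{O}). With a larger constant it holds for all $h>0$. By Lemma \ref{L1}, the layer $\cS_{h}\setminus\cS_{h/2}$ is covered by $CN(\cM,h)$ closed subsets of cells, each of diameter at most $h/8$, on which $f\geq h^{2}/4$. If the layer is not empty, then $h^{2}\leq2$. Lemma \ref{L2} with $v^{2}=1-h^{2}/4$ gives
\[
P(\cS_{h}\setminus\cS_{h/2};u)\leq CN(\cM,h)\Psi(u)e^{-3u^{2}h^{2}/32+2Duh}\leq CN(\cM,h)\Psi(u)e^{-u^{2}h^{2}/16}.
\]
Sum over $h=2^{j}L/u$, $j\geq1$, using $N(\cM,h)\leq N(\cM,1/u)$. This proves the last assertion. Its case $L=1$ and the above bound for $P(\cS_{1/u};u)$ prove the sufficiency of (\ref{O}). \eop

\section{Exact asymptotic equivalence.}

\begin{theorem}
\label{T1} Assume Condition \ref{C1}. Then (\ref{TC}) holds if and only if, for every $\eps>0$,
\begin{equation}
N(B_{\eps}(h),h)=o(N(\cM,h)),\qquad h\to0. \label{crit}
\end{equation}
\end{theorem}

It is enough to consider $\eps\leq1$. Put $\mathcal{E}_{u}=\{\max_{\cM}X\leq u<\max_{\cS}X\}$. By (\ref{order}), relation (\ref{TC}) is equivalent to
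\begin{equation}
P(\mathcal{E}_{u})=o\bigl(N(\cM,1/u)\Psi(u)\bigr). \label{excess}
\end{equation}
We shall estimate the contribution of one cell,
\[
\pi(x,h,u)=P\bigl(\max_{\cM}X\leq u<\max_{\Delta(x,h)}X\bigr).
\]

\subsection{Regular cells. Sufficiency.}

If (\ref{reg}) holds with $\eps\leq1$, then $\|X(t)-Y(t)\|\leq2\eps h$. So by (\ref{bary}) each $Y(t)=\sum p_{i}X(s_{i})$ satisfies
\begin{equation}
\sum p_{i}\rho^{2}(s_{i},x)\leq12h^{2}. \label{spread}
\end{equation}

\begin{lemma}
\label{L4} Assume Condition \ref{C1}. Fix $L\geq1$ and let $h=L/u$. Uniformly over $(\eps,h)$-regular points $x$,
\[
\pi(x,h,u)\leq\bigl(C(L)\eps+o(1)\bigr)\Psi(u),\qquad u\to\infty.
\]
\end{lemma}

\pf Regress on $X(x)$, and let $t$ range over $\Delta(x,h)$. We have
\begin{align*}
\langle X(t)-Y(t),X(x)\rangle={}&\tfrac{1}{2}\bigl(\|X(t)-Y(t)\|^{2}+\sigma^{2}(t)-\|Y(t)\|^{2}\bigr)\\
&+\langle X(t)-Y(t),X(x)-X(t)\rangle\leq\tfrac{9}{2}\eps h^{2}.
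\end{align*}
Hence $b(t)-b(Y(t))\leq9\eps h^{2}$. Put
\[
U=\max_{t}\xi(t)+6L^{2}/u,\qquad V=\sup_{t}|\xi(t)-\xi(Y(t))|.
\]
By (\ref{conc}), $Ee^{2uU}\leq C(L)$ and $\|V\|\leq3\eps h$. The events $\{U>u/2\}$ and $\{X(x)>2u\}$ have probability $o(\Psi(u))$, uniformly in $x$, and we exclude them.

Fix $\xi$. The maximum over the cell is $F(X(x))$, where $F(z)=\max_{t}(b(t)z+\xi(t))$. By (\ref{b}), for large $u$ the function $F$ increases with slope at least $1/2$, and $F(z)\leq z+U$ for $0\leq z\leq2u$. Therefore $z_{0}=F^{-1}(u)\geq u-U>0$.

If $\max_{\cM}X\leq u$, then all $Y(t)\leq u$. On the event defining $\pi$ we thus have
\[
u<F(X(x))\leq u+18\eps h^{2}u+V.
\]
So $X(x)$ lies in the interval $(z_{0},z_{0}+36\eps h^{2}u+2V]$. Its density there is at most $2\varphi(u-U)\leq2u\Psi(u)e^{uU}$. The conditional probability is therefore at most $2\Psi(u)e^{uU}(36\eps L^{2}+2uV)$. Take expectations and use the Cauchy--Schwarz inequality. \eop

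\noindent\textbf{Proof of sufficiency in Theorem \ref{T1}.} By (\ref{spread}), every $(1,h)$-regular point lies within $4h$ of $\cM$. Together with Lemma \ref{L1} and (\ref{crit}), this gives (\ref{O}).

Fix $L$ and $\eps$, and let $h=L/u$. Cover $\cS_{h}$ by at most $CN(\cM,h)$ cells with $(\eps,h)$-regular centres and by $o(N(\cM,h))$ other cells. By Lemma \ref{L2}, each of the latter contains an excursion with probability at most $C(L)\Psi(u)$. Since $N(\cM,h)\leq N(\cM,1/u)$, Lemma \ref{L4} and Proposition \ref{P1} give
\[
\limsup_{u\to\infty}\frac{P(\mathcal{E}_{u})}{N(\cM,1/u)\Psi(u)}\leq C(L)\eps+Ce^{-L^{2}/4}.
\]
Let $\eps\to0$ and then $L\to\infty$. \eop

\subsection{Irregular cells. Necessity.}

A cell can be irregular for two reasons. It may contain a point with a large defect. Or it may consist of very many points, each close to $\cK$, whose deviations from $\cK$ have a large maximum. In both cases we construct an excursion that avoids $\cM$. For this we must keep the field quiet on $\cM$.

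\begin{lemma}
\label{L5} Let $\cM$ be doubling. For $x\in\cS$ and $h>0$ put
\[
V(x,h)=\sup_{s\in\cM}\frac{|X(s)-X(x)|}{h+\rho^{2}(s,x)/h}.
\]
Then $EV(x,h)\leq C$, and $P(V(x,h)\leq\eta)\geq p(\eta)>0$ for each $\eta>0$. Here $C$ and $p(\eta)$ do not depend on $x,h$. The same lower bound holds with $\xi(s)$ in place of $X(s)-X(x)$.
\end{lemma}

\pf Dividing the field by $h$, we may take $h=1$. The set $\cM\cup\{x\}$ is doubling uniformly in $x$. By Dudley's bound,
\[
E\sup\{|X(s)-X(x)|:s\in\cM,\ \rho(s,x)\leq R\}\leq CR.
\]
Summing over dyadic annuli, we see that the supremum defining $V$, restricted to $\rho(s,x)>R$, has mean at most $C/R$. In particular $EV\leq C$. Choose $R$ so that this restricted supremum is at most $\eta$ with probability at least $1/2$.

In the remaining part of $\cM$, Dudley's bound provides a net $s_{1},\dots,s_{n}$, with $n\leq n(\eta,R)$, such that with probability at least $1/2$ each $X(s)$ is within $\eta/2$ of the value at the nearest net point. Each event $\{|X(s_{i})-X(x)|\leq\eta/2\}$ has probability at least $c(\eta,R)$. These $n+2$ events are symmetric and convex, and together they imply $V\leq\eta$. Apply Royen's inequality.

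The last assertion follows from Anderson's inequality, since $X(s)-X(x)=\xi(s)+(b(s)-1)X(x)$. \eop

We shall also use the following fact: for $x\in\cS_{1/u}$ and large $u$, the density of $X(x)$ on $[u-1/u,u+1/u]$ is at least $cu\Psi(u)$.

\begin{lemma}
\label{L6} Let $\cM$ be doubling, $0<\eps\leq1$ and $h=1/u$. For large $u$, every $x\in\cS_{h}$ with $\delta(x)>\eps h$ satisfies $\pi(x,h,u)\geq c(\eps)\Psi(u)$.
\end{lemma}

\pf Regress on $X(x)$ and put $m(Y)=u^{2}(1-b(Y))$. By (\ref{b}),
\begin{equation}
m(s)\geq\tfrac{1}{2}u^{2}\rho^{2}(s,x)-2,\qquad s\in\cM, \label{m}
\end{equation}
so $m\geq-2$ on $\cK$. Let $\kappa=\eps^{2}/4$. If some $Y\in\cK$ had $u\|\xi(Y)\|<\kappa$ and $m(Y)<\kappa$, then
\[
u^{2}\|X(x)-Y\|^{2}\leq4u^{-2}+\kappa^{2},\qquad\sigma^{2}(x)-\|Y\|^{2}\leq\sigma^{2}(x)(1-b^{2}(Y))\leq2\kappa u^{-2}.
\]
For large $u$ this contradicts $\delta(x)>\eps h$.

Let $H$ be the Hilbert space spanned by $\xi$. We have shown that the convex set $\{(u\xi(Y),m(Y)):Y\in\cK\}\subset H\times\mathbb{R}$ does not meet the open convex set $\{(v,m):\|v\|<\kappa,\ m<\kappa\}$. Separating them, we find $\theta\in H$ and $\lambda\geq0$ with $\|\theta\|+\lambda=1$ and
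\[
\langle\theta,u\xi(s)\rangle+\lambda m(s)\geq\kappa,\qquad s\in\cM.
\]
Multiply this by $A=3/\kappa$, add (\ref{m}), and divide by $1+A\lambda$. With $\theta'=A\theta/(1+A\lambda)$ and $\beta=1/(1+A)$ we obtain $\|\theta'\|\leq A$ and
\begin{equation}
m(s)+\langle\theta',u\xi(s)\rangle\geq\beta\bigl(1+\tfrac{1}{2}u^{2}\rho^{2}(s,x)\bigr),\qquad s\in\cM. \label{sep}
\end{equation}

The function $s\mapsto\langle\theta',\xi(s)\rangle$ has Cameron--Martin norm at most $A$. By Lemma \ref{L5}, the event
\[
\bigl|u\xi(s)+\langle\theta',u\xi(s)\rangle\bigr|\leq\tfrac{\beta}{2}\bigl(1+u^{2}\rho^{2}(s,x)\bigr)\quad\text{for all }s\in\cM
\]
has probability at least $e^{-A^{2}/2}p(\beta/2)$. On it, (\ref{sep}) gives $u\xi(s)-m(s)\leq-\beta/2$. Suppose in addition that $X(x)=u+y/u$ with $0<y<\beta/4$. This event is independent of $\xi$ and has probability at least $c\beta\Psi(u)$. Then $X(x)>u$, whereas, since $|b(s)|\leq2$,
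\[
u(X(s)-u)=u\xi(s)-m(s)+yb(s)\leq0,\qquad s\in\cM.
\]
This proves the lemma. \eop

The second kind of irregularity is detected at a lower level, $u=\kappa/h$ with $\kappa$ small. At that level the loss of variance over the cell no longer compensates for the oscillation.

\begin{lemma}
\label{L7} Let $\cM$ be doubling, $0<\eps\leq1$, $\kappa=\eps/50$ and $h=\kappa/u$. There is $\eps_{1}>0$ with the following property. For large $u$, if $x\in B_{\eps}(h)$ and $\delta\leq\eps_{1}h$ on $\Delta(x,h)$, then $\pi(x,h,u)\geq c(\eps)\Psi(u)$.
\end{lemma}

\pf Choose $\eps_{1}\leq\eps/100$ with $64\eps_{1}^{2}/\eps^{2}\leq p(\kappa/4)/2$. The cell is compact, and the expression minimized in (\ref{defect}) is continuous in $t$. So there is a map $Y(t)\in\cK$ with finitely many values such that
\[
\|X(t)-Y(t)\|\leq2\eps_{1}h,\qquad\|Y(t)\|^{2}\geq\sigma^{2}(t)-4\eps_{1}^{2}h^{2}.
\]
The second inequality in (\ref{reg}) holds for this map. Hence the first one fails: $E\sup|X(t)-Y(t)|>\eps h$.

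Regress on $X(x)$ and put $\zeta(t)=\xi(t)-\xi(Y(t))$. Then $\|\zeta(t)\|\leq2\eps_{1}h$ and $E\sup|\zeta|\geq(\eps-2\eps_{1})h$. By symmetry, $E\sup|\zeta|\leq2E\sup\zeta+E|\zeta(x)|$, so $E\sup\zeta\geq0.48\eps h$. By (\ref{conc}) and Chebyshev's inequality,
\[
P(\sup\zeta<\eps h/5)\leq64\eps_{1}^{2}/\eps^{2}.
\]
Thus, by Lemma \ref{L5}, with probability at least $p(\kappa/4)/2$ we have both
\begin{equation}
\sup\zeta\geq10\kappa h\qquad\text{and}\qquad|\xi(s)|\leq\tfrac{1}{4}\bigl(\kappa h+u\rho^{2}(s,x)\bigr),\ \ s\in\cM. \label{quiet}
\end{equation}
For each $Y(t)$ the right side of (\ref{bary}) is at most $7h^{2}$. So (\ref{quiet}) implies $|\xi(Y(t))|\leq2\kappa h$.

Let (\ref{quiet}) hold and let $X(x)=z\in[u/2,u]$. By (\ref{b}) and $uh^{2}=\kappa h$,
\[
X(s)=z-(1-b(s))z+\xi(s)\leq z+3\kappa h,\qquad s\in\cM,
\]
while on the cell
\[
\sup_{t}X(t)=\sup_{t}\bigl\{z-(1-b(t))z+\xi(Y(t))+\zeta(t)\bigr\}\geq z+5\kappa h.
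\]
So the event defining $\pi$ occurs whenever $u-5\kappa^{2}/u<z<u-3\kappa^{2}/u$. This range has probability at least $c\kappa^{2}\Psi(u)$, independently of (\ref{quiet}). \eop

\noindent\textbf{Proof of necessity in Theorem \ref{T1}.} Assume (\ref{excess}). Lemma \ref{L6} and Lemma \ref{L3} with $\mathcal{E}=\mathcal{E}_{u}$ show that
\begin{equation}
N\bigl(\{t\in\cS_{h}:\delta(t)>\eps h\},h\bigr)=o(N(\cM,h))\quad\text{for every }\eps>0. \label{crit2}
\end{equation}
Fix $\eps$, and take $\kappa,\eps_{1}$ from Lemma \ref{L7}. Let $B'$ consist of those $x\in B_{\eps}(h)$ whose cells contain a point with $\delta>\eps_{1}h$, and let $B''=B_{\eps}(h)\setminus B'$. By (\ref{crit2}) and Lemma \ref{L1}, $N(B',h)=o(N(\cM,h))$. By Lemmas \ref{L7} and \ref{L3} with $u=\kappa/h$, and by (\ref{excess}), $N(B'',h)=o(N(\cM,h/\kappa))$. Since $N(\cM,h/\kappa)\leq N(\cM,h)$, (\ref{crit}) follows. \eop

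\subsection{Talagrand's theorem as a special case.}

In the next statement Condition \ref{C1} is not assumed.

\begin{proposition}
\label{P2} Let $\cM$ be doubling. If, for each $\eps>0$, the set $B_{\eps}(h)$ is empty for all small $h$, then (\ref{TC}) holds. If $\cM$ is finite, the converse is also true.
\end{proposition}

\pf For a $(1,h)$-regular point $x$, (\ref{spread}) gives $|Y(t)-X(x)|\leq13hV(x,h)$. Hence $w(\Delta(x,h))\leq2h+26hEV(x,h)\leq Ch$. So Condition \ref{C1} holds, and Theorem \ref{T1} applies.

Now let $\cM$ be finite and let (\ref{TC}) hold, so that $P(\cS;u)=O(\Psi(u))$. Suppose that $w(\Delta(x,h))/h\to\infty$ along a sequence of cells; then $h\to0$. By (\ref{b}), also $E\max_{\Delta(x,h)}\xi/h\to\infty$. Fix $K$ and let $u=1/h$. By (\ref{conc}), eventually $\max_{\Delta(x,h)}\xi\geq(K+3)h$ with probability at least $1/2$. If also $u-K/u<X(x)<u$, then (\ref{b}) shows that the cell contains an excursion. Thus, far along the sequence, $P(\cS;u)\geq c(e^{K}-1)\Psi(u)$ with $c$ independent of $K$. This is a contradiction, so Condition \ref{C1} holds. Since $N(\cM,h)$ is bounded, (\ref{crit}) says that $B_{\eps}(h)$ is eventually empty. \eop

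For $\cM=\{\tau\}$ we must take $Y(t)=X(\tau)$. The condition then forces $\cS_{h}=\Delta(\tau,h)$ for small $h$ and becomes $E\sup_{\cS_{h}}|X(t)-X(\tau)|=o(h)$. This is the criterion of \cite{Tal} for continuous fields, written with the level sets of the variance.

\subsection{Fields with a doubling metric.}

\begin{theorem}
\label{T2} Under Condition \ref{C2}, (\ref{TC}) holds if and only if (\ref{crit2}) holds.
\end{theorem}

\pf Necessity has been proved. For sufficiency fix $\eps\leq1$. By Dudley's bound there is $n=n(\eps)$ such that every cell with $h\leq h_{0}$ splits into at most $n$ pieces $A_{i}$ with
\[
E\max_{i}\sup_{s,t\in A_{i}}|X(s)-X(t)|\leq\eps h/2.
\]
Let $t_{i}$ maximize $\sigma$ on the closure of $A_{i}$, and put $\eps_{1}=\eps/(4n)$. Suppose that $\delta\leq\eps_{1}h$ on the cell. Choose $Y_{i}\in\cK$ for which the expression in (\ref{defect}) at $t_{i}$ is at most $4\eps_{1}^{2}h^{2}$. Then $E\max_{i}|X(t_{i})-Y_{i}|\leq\eps h/2$, and the map equal to $Y_{i}$ on $A_{i}$ satisfies (\ref{reg}).

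Thus $B_{\eps}(h)$ lies within distance $h$ of $\{t\in\cS_{h}:\delta(t)>\eps_{1}h\}$. By Lemma \ref{L1}, (\ref{crit2}) implies (\ref{crit}). \eop

\begin{remark}
In particular, under Condition \ref{C2} it suffices that $\rho^{2}(t,\cM)=o(f(t))$ uniformly as $f(t)\to0$. This is a uniform version of (\ref{pointwise}).
\end{remark}

\begin{remark}
The proofs of Theorems \ref{T1} and \ref{T2} use only that $\cM$ is a nonempty closed set on which $\sigma=1$. So they also determine which closed subsets of the maximum set carry the asymptotics.
\end{remark}

\subsection{Locally homogeneous fields.}

\begin{condition}
\label{C3} $\cS\subset\mathbb{R}^{d}$ is compact, and $r(s,t)<1$ for distinct $s,t\in\cM$. There are $\alpha_{i}\in(0,2)$ and $c_{i}(z)>0$ such that, for each $z\in\cM$,
\[
1-r(s,t)=(1+o(1))\sum_{i=1}^{d}c_{i}(z)|s_{i}-t_{i}|^{\alpha_{i}},\qquad s,t\to z.
\]
\end{condition}

Nothing is assumed about the variance or about the shape of $\cM$. Introduce the norm-like function $|x|_{*}=\max_{i}|x_{i}|^{\alpha_{i}/2}$, which satisfies the triangle inequality, and the box $Q(h)=\{x:|x|_{*}<h\}$. Let $|A|$ denote Lebesgue measure.

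\begin{theorem}
\label{T3} Under Condition \ref{C3}, (\ref{TC}) holds if and only if, for every $L\geq1$,
\begin{equation}
|\cS_{Lh}+Q(h)|=|\cM+Q(h)|(1+o(1)),\qquad h\to0. \label{vol}
\end{equation}
\end{theorem}

\pf By compactness, $1-r(s,t)\asymp|s-t|_{*}^{2}$ on some $\cS_{h_{0}}$. By Remark \ref{R1}, Condition \ref{C2} holds, and on $\cS_{h}$, for small $h$,
\[
c|s-t|_{*}\leq\rho(s,t)\leq C|s-t|_{*}+Ch^{2}.
\]
Hence $N(A,h)\asymp|A+Q(h)|/|Q(h)|$ for $A\subset\cS_{h}$. Put $G_{\eps}(h)=\cS_{h}\setminus(\cM+Q(\eps h))$. We first show that (\ref{crit2}) is equivalent to
\begin{equation}
|G_{\eps}(h)+Q(h)|=o(|\cM+Q(h)|)\quad\text{for every }\eps>0. \label{crit3}
\end{equation}

Since $\delta(t)\leq\rho(t,\cM)$, (\ref{crit3}) implies (\ref{crit2}). For the converse it is enough to show that, for fixed $\eps$, the ratio $\delta(t)/h$ stays away from zero on $G_{\eps}(h)$ as $h\to0$. Suppose that $\delta(t)=o(h)$ along a sequence with $h\to0$, $t\in G_{\eps}(h)$ and $t\to z\in\cM$. There are finitely supported probability measures $\mu$ on $\cM$ such that $Y=\int X\,d\mu$ satisfies $\|X(t)-Y\|=o(h)$ and $1-\|Y\|^{2}\leq3h^{2}$. By (\ref{bary}), $\int|s-t|_{*}^{2}\,\mu(ds)=O(h^{2})$.

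Condition $\mu$ on $\{|s-t|_{*}\leq h^{1/4}\}$. This changes $Y$ by $O(h^{3/2})$ in norm, and the support of $\mu$ now tends to $z$. Replacing $X(t)$ by $X(t)/\sigma(t)$ costs $O(h^{2})$. Therefore
\begin{align*}
o(h^{2})&=2\int(1-r(t,s))\,\mu(ds)-\iint(1-r(s,s'))\,\mu(ds)\mu(ds')\\
&=\sum_{i}c_{i}(z)I_{i}+o(h^{2}).
\end{align*}
Here, with $\mu_{i}$ the $i$th marginal of $\mu$ and a constant $k_{i}>0$,
\begin{align*}
I_{i}&=2\int|t_{i}-y|^{\alpha_{i}}\mu_{i}(dy)-\iint|y-y'|^{\alpha_{i}}\mu_{i}(dy)\mu_{i}(dy')\\
&=k_{i}\int\frac{|e^{\mathrm{i}\lambda t_{i}}-\widehat{\mu}_{i}(\lambda)|^{2}}{|\lambda|^{1+\alpha_{i}}}\,d\lambda\geq0.
\end{align*}
Since $t\in G_{\eps}(h)$, for some $i$ the measure $\mu_{i}$ gives mass at least $1/d$ to $\{|y-t_{i}|\geq\ell\}$, where $\ell=(\eps h)^{2/\alpha_{i}}$. Take a smooth function $0\leq\psi\leq1$ vanishing outside $(-1,1)$, with $\psi(0)=1$. By Parseval's identity and the Cauchy--Schwarz inequality,
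\[
\frac{1}{d}\leq1-\int\psi\Bigl(\frac{y-t_{i}}{\ell}\Bigr)\mu_{i}(dy)\leq CI_{i}^{1/2}\ell^{-\alpha_{i}/2}.
\]
So $I_{i}\geq c\eps^{2}h^{2}$, a contradiction.

It remains to compare (\ref{crit3}) with (\ref{vol}). For bounded $A$ and $\lambda\geq1$ there is an inequality of Kneser's type \cite{Kne},
\begin{equation}
|A+Q(\lambda h)|\leq\lambda^{\omega}|A+Q(h)|,\qquad\omega=\sum2/\alpha_{i}. \label{kneser}
\end{equation}
Indeed, on the line each component of $A+(-a,a)$ has length at least $2a$, so multiplying $a$ by $k\geq1$ multiplies the measure by at most $k$. Apply this to one coordinate at a time.

The set $\cS_{Lh}+Q(h)$ is contained in the union of $\cM+Q((1+\eps L)h)$ and $G_{\eps}(Lh)+Q(Lh)$. By (\ref{crit3}) and (\ref{kneser}), its measure is at most $((1+\eps L)^{\omega}+o(1))|\cM+Q(h)|$. Letting $\eps\to0$ gives (\ref{vol}).

Conversely, let $\eps\leq1$ and $h'=\eps h/2$. The set $G_{\eps}(h)+Q(h')$ lies in $\cS_{h}+Q(h')$ and is disjoint from $\cM+Q(h')$. By (\ref{vol}) with $L=2/\eps$, its measure is $o(|\cM+Q(h')|)$. Now (\ref{kneser}) gives (\ref{crit3}). \eop

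\subsection{Verification of the examples. The role of Condition \ref{C1}.}\label{verif}

In Examples 1 and 2 put $q=h^{2/\alpha}$.

\textbf{Example 1.} Here $|\cM+Q(h)|\asymp q$. Let $\ell=h^{2/(\beta+\gamma)}$, so that $q=o(\ell)$. By homogeneity of $f$ and $\beta<\gamma$, we have $|\cS_{h}|\asymp\ell^{2}$. Also $\cS_{h}$ contains a square of side $c\ell$, so $|G_{\eps}(h)|\geq c\ell^{2}$. On $G_{\eps}(h)$ we have $|y|\leq C\ell$ and $|x|^{\gamma}\leq8h^{2}(\eps q)^{-\beta}\to0$. Since $f$ increases in $|x|$ and $|y|$, it follows that $|G_{\eps}(h)+Q(h)|\leq C\ell^{2}+o(q)$. So (\ref{crit3}) holds exactly when $\ell^{2}=o(q)$, that is, when $\beta+\gamma<2\alpha$.

\textbf{Example 2.} For fixed $t\in\cM$ and transversal $s$ we have $f(t+qs)\geq cq^{2\beta}$ for small $q$, which gives (\ref{pointwise}). The set $\cS_{h}$ contains the surface $\{|y|=x^{2},\ |x|\leq h^{1/(3+\beta)}\}$. Hence $|\cS_{h}+Q(h)|\geq cqh^{3/(3+\beta)}$, whereas $|\cM+Q(h)|\asymp q^{2}$. The ratio tends to infinity, and (\ref{order}) applies.

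\textbf{Example 3.} If $\theta\geq1$, every $X(t)$ is a convex combination of two values on $\cM$ multiplied by a number in $(0,1]$. So $P(\cS;u)=P(\cM;u)$ for $u>0$.

Let $\theta<1$ and $h=3^{-n}$. The midpoints $t$ of the $2^{n-1}$ gaps of length $h$ lie in $\cS_{h}$, and their mutual distances exceed $h$. The component of any $Y\in\cK$ along $X(t)/\sigma(t)$ lies in $[0,\cos(h/2)]$. Hence
\[
\delta^{2}(t)\geq\sigma^{2}(t)-\cos^{2}(h/2)\geq c(1-\theta)h^{2}.
\]
Since $N(\cM,h)\asymp2^{n}$, (\ref{crit2}) fails. For $\theta=1$ the same midpoints are at distance of order $h$ from $\cM$. So $\delta(t)$ cannot be replaced by $\rho(t,\cM)$ in Theorem \ref{T2}, and Theorem \ref{T3} does not extend to $\alpha_{i}=2$.

\begin{proposition}
\label{P3} Without Condition \ref{C1}, relation (\ref{crit}) is neither necessary nor sufficient for (\ref{TC}), even if $\cM$ is doubling.
\end{proposition}

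\pf Let $X$ have covariance $e^{-|s-t|}$ on $\cM=[0,1]$. Then $N(\cM,h)\asymp h^{-2}$ and $P(\cM;u)\asymp u^{2}\Psi(u)$. We adjoin a sequence of points tending to $0$, using standard normal variables $\eta$ independent of each other and of this process. In both constructions continuity at $0$ follows from the Borel--Cantelli lemma.

First let
\[
X(t_{n})=(1-n^{-2})\bigl(\sqrt{1-1/n}\,X(0)+n^{-1/2}\eta_{n}\bigr),\qquad n\geq2.
\]
For $h^{-1}\leq n\leq h^{-2}/4$, the points $t_{n}$ lie in $\cS_{h}$, and the $X(t_{n})$ are at distance greater than $h$ from each other and from $\cK$. So (\ref{crit}) fails for $\eps=1/2$. On the other hand, put $n_{u}=u^{2}/\sqrt{\log u}$. The points with $n\leq n_{u}$ contribute at most $n_{u}\Psi(u)$. To the others apply Lemma \ref{L2} with $a^{2}\leq C/n_{u}$ and $w^{2}\leq C(\log n_{u})/n_{u}$; they contribute at most $u^{o(1)}\Psi(u)$. So (\ref{TC}) holds.

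Next let
\[
X(t_{kj})=\sqrt{1-9\cdot4^{-k}}\,X(0)+2^{-k}\eta_{kj},\qquad k\geq2,\quad1\leq j\leq\exp(2^{k}).
\]
For small $h$, the adjoined points that lie in $\cS_{h}$ are within $h$ of $0$ and of each other. A cell contained in $\cM$ has a regular centre, by continuity of $X$. Hence $N(B_{\eps}(h),h)=O(1)$, and (\ref{crit}) holds. But for $u=2^{k}$ we have $\max_{j}2^{-k}\eta_{kj}\geq u^{-1/2}$ with probability tending to one. So $P(\cS;u)\geq ce^{\sqrt{u}}\Psi(u)$ at these levels, and (\ref{TC}) fails. \eop

\section{Conclusion. Summary of the results.}

The question whether $P(\cS;u)\sim P(\cM;u)$ has the following answers.

1) Under Condition \ref{C1}, this holds exactly when the irregular cells are negligible in number compared with the cells of $\cM$ (Theorem \ref{T1}). The two probabilities have the same order exactly when (\ref{O}) holds (Proposition \ref{P1}).

2) For finite $\cM$, Condition \ref{C1} need not be assumed, and for one point the criterion is Talagrand's (Proposition \ref{P2}).

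3) Under Condition \ref{C2}, it is enough to count the points with a large defect (Theorem \ref{T2}).

4) Under Condition \ref{C3}, the criterion is the volume relation (\ref{vol}), for any variance and any $\cM$ (Theorem \ref{T3}).

These results reduce the problem to the unit variance field on $\cM$; they give the order of $P(\cM;u)$ but not its exact asymptotics. For infinite $\cM$ without Condition \ref{C1} we have only the sufficient condition of Proposition \ref{P2}, for doubling $\cM$. By Proposition \ref{P3}, a criterion in that generality must differ from (\ref{crit}).

\end{document}
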